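# Long-Time Stability and Instability of Discrete Controlled Lagrangian Systems with Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete potential shaping scheme of Bloch, Leok, Marsden, and Zenkov contains an extra force in the shape equation, and its undamped closed loop has been known only to be spectrally stable. We study its nonlinear stability for analytic systems with one shape and one group variable. When the frequency ratio is not an integer, the behavior for small steps $h$ is governed by two twist coefficients of the continuous-time design. If they have the same sign, all motions starting near the equilibrium stay near it for times exponentially long in $1/h$. If they have opposite signs and the inertial coupling is nonconstant, a $C^\infty$-dense set of such designs has motions that escape in time $O(h^{-2})$. For nonconstant coupling and any fixed $h$, Lyapunov unstable designs are $C^\infty$-dense. The stability theorem is applied to the cart-pendulum on an incline and to a digital controller with exact prediction.

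## I. Introduction

The method of controlled Lagrangians was developed by Bloch, Leonard, and Marsden [4] and extended to potential shaping by Bloch, Chang, Leonard, and Marsden [5]. It selects a feedback that makes the closed loop Lagrangian with a definite energy, so that nonlinear stability follows from conservation of energy. Bloch, Leok, Marsden, and Zenkov [1]–[3] carried the method over to discrete mechanics. A related digital design appears in Kotyczka and Thoma [6].

In the discrete potential shaping of [1], matching holds only after a nonconservative force is added to the shape equation. For the loop without dissipation, [1] proves spectral stability and leaves nonlinear stability open. Its simulations remain bounded for $10^6$ steps, and the authors suggest that the energy behavior of symplectic integrators is responsible. That theory [7], [8] does not cover the extra force.

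We address this question for the systems of [1], with analytic data. Suppose that the ratio of the two closed-loop frequencies is not an integer, and let $\chi_1,\chi_2$ be its logarithmic derivatives with respect to the squared amplitudes of the two modes.

- If $\chi_1\chi_2>0$, the discrete loop is stable for exponentially long times (Theorem 3). The reason is time reversibility.
- If $\chi_1\chi_2<0$ and the coupling $\beta$ is nonconstant, an arbitrarily small change of the design produces escape in time $O(h^{-2})$ for all small $h$ (Theorem 7).
- If $\beta$ is nonconstant and $h$ is fixed, every design can be approximated by Lyapunov unstable ones (Theorem 9).

Only the gains and the shaping potential are perturbed, the latter in the $C^\infty$ topology. In continuous time all of these designs are Lyapunov stable.

The idea that families of KAM tori can enclose an equilibrium of a reversible flow with two degrees of freedom is due to Matveev [9]. Theorem 3 combines a quantitative form of this idea with backward error analysis, using a classical reversible KAM iteration [10], [11]. Reversible KAM theory has been used to explain the behavior of integrators in [8, Ch. XI] and by Modin and Verdier [13]. Examples of energy drift for symmetric methods are given in [14], [15]. Unstable elliptic points were constructed by Douady [16], Fayad [17], and Fayad, Paradela, Saprykina, and Seara [18], and nonconservative effects near elliptic points of reversible planar maps were found in [19]. In those constructions the map or Hamiltonian can be varied freely. Here the plant and the scheme are fixed, and only one function of one variable and two gains are available.

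The paper is organized as follows. Sections II and III describe the closed loop and its normal form. Section IV proves long-time stability. Section V computes the effect of the extra force at a resonance, and Section VI deduces instability. Applications are given in Section VII.

## II. An Overview of Discrete Potential Shaping

Let $q=(\phi,s)$, with the control acting on $s$, and let

$$L=\tfrac12\big(\alpha\dot\phi^2+2\beta(\phi)\dot\phi\dot s+\gamma\dot s^2\big)-V_1(\phi)-V_2(s).$$

Throughout, $\beta,V_1,V_2$ are real analytic near $0$ and the kinetic energy is positive definite. We assume $\beta_0=\beta(0)\ne0$, $V_1(0)=V_1'(0)=0$, and $V_1''(0)<0$.

A *design* is a triple $(\sigma,\rho,V_\varepsilon)$, with $V_\varepsilon$ real analytic on $[-1,1]$ and $V_\varepsilon(0)=V_\varepsilon'(0)=0$, that satisfies the spectral stability conditions of [1]:

$$-\frac{\beta_0^2}{\alpha\gamma-\beta_0^2}<\sigma<0,\qquad\rho<0,\qquad V_\varepsilon''(0)<0.\tag{1}$$

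Designs carry the topology of $\mathbb R^2\times C^\infty[-1,1]$. Put

$$c=\frac{1-1/\sigma}{\gamma},\quad \mu=-\frac1{\rho\gamma},\quad W=\frac{V_\varepsilon}{\rho\gamma},\quad w=W''(0),\quad M=c\beta^2-\alpha,$$

$$B(\phi)=\int_0^\phi\beta,\qquad z=s+cB(\phi),\qquad y=s+(c+\mu)B(\phi).$$

Conditions (1) say that $M(0)$, $\mu$, and $w$ are positive. In particular, $c+\mu>0$. After division by $\rho\gamma$, the controlled Lagrangian is

$$\tilde L=\mu\big(\tfrac12M\dot\phi^2+V_1\big)+\tfrac12\dot z^2-W(y).$$

(The formula displayed in [1] has a sign misprint. This form agrees with the momentum $J_k$ and the quadratic energy used there.) The energy $H$ of $\tilde L$ has a nondegenerate minimum at the origin. Let $X$ be its Euler–Lagrange vector field.

For a step $(q_0,q_1)$, a bar denotes the average of the endpoint values and $\Delta$ their difference. The state is $x=(\bar q,\Delta q/h)$, and the discrete Lagrangians are $L^d=hL(x)$ and $h\tilde L(x)$. Set

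$$\zeta=\big(\Delta s+c\beta(\bar\phi)\Delta\phi\big)/h,\qquad f=W'(y(\bar q)).$$

The closed loop of [1] consists of the shape equation of $L^d$ and the group equation of $h\tilde L$:

$$\frac{\partial}{\partial\phi_n}\big[L^d(q_{n-1},q_n)+L^d(q_n,q_{n+1})\big]=0,\qquad \zeta_n-\zeta_{n-1}=-\frac h2(f_n+f_{n-1}),\tag{2}$$

where $\zeta_n,f_n$ refer to the step $(q_n,q_{n+1})$.

The linearization of (2) is the implicit midpoint rule for

$$\ddot z=-f,\qquad M(0)(\ddot\phi+\Omega^2\phi)=-\beta_0f,\qquad f=w(z+\mu\beta_0\phi),\tag{3}$$

where $\Omega^2=-V_1''(0)/M(0)$. The frequencies of (3) are given by

$$\Pi(\omega):=(\omega^2-w)(\omega^2-\Omega^2)-\frac{w\mu\beta_0^2}{M(0)}\omega^2=(\omega^2-\omega_1^2)(\omega^2-\omega_2^2).$$

They satisfy $0<\omega_1<\Omega<\omega_2$. Every such triple arises from exactly one choice of $(c,\mu,w)$, with $w=\omega_1^2\omega_2^2/\Omega^2$. We therefore treat $(\omega_1,\Omega,\omega_2)$ as free parameters. At fixed $c,\mu$,

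$$\Big(\frac{\partial\log\omega_1}{\partial w},\frac{\partial\log\omega_2}{\partial w}\Big)=\frac{(\Omega^2-\omega_1^2,\ \omega_2^2-\Omega^2)}{2w(\omega_2^2-\omega_1^2)}.\tag{4}$$

Divide (2) by $h$ and solve for the difference quotient of consecutive velocities. The implicit function theorem applies because the mass and stiffness matrices of $\tilde L$ are positive definite. We obtain an update map $F_h$, analytic in $(x,h)$ near $\{0\}\times\mathbb R$, with

$$F_h(0)=0,\qquad F_h=\mathrm{id}+hX+O(h^2),\qquad RF_hR=F_h^{-1},\tag{5}$$

where $R(q,v)=(q,-v)$. Its multipliers are $e^{\pm i\theta_j}$, with $\theta_j=2\arctan(h\omega_j/2)$.

**Definition 1.** The family $F_h$, or the design that defines it, is *long-time stable* if for every neighborhood $U$ of the origin there are a neighborhood $U'$ and constants $h_0,\kappa>0$ such that

$$F_h^n(U')\subset U\qquad\text{for }0<h<h_0,\quad 0\le nh\le e^{\kappa/h}.$$

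An analytic symplectic integrator has this property at a nondegenerate energy minimum [7], [8].

## III. Normal Forms and Twist

In this section and in Section V, the case $h=0$ refers to the vector field $X$.

The linear part $y_{\rm lin}$ of $y$ does not vanish on any mode of (3). Hence there are eigencoordinates $a_1,a_2\in\mathbb C$ with

$$y_{\rm lin}=a_1+\bar a_1+a_2+\bar a_2.$$

On the variables $a_j$ a bar means complex conjugation, and $R$ acts by conjugation. Write $I_j=|a_j|^2$ and $\varphi_j=\arg a_j$.

A vector $k\in\mathbb Z^2$ is a *resonance* if $k\cdot\theta\in2\pi\mathbb Z$ when $h>0$, or if $k\cdot\omega=0$ when $h=0$. Its order is $|k_1|+|k_2|$. The resonances form a lattice.

By the Poincaré–Dulac construction, there is a unique formal change of variables $\Phi=\mathrm{id}+{}$(nonresonant terms) after which

$$F_h=e^{i\theta}\circ\exp(hN)\quad(h>0),\qquad X=i\omega a+N\quad(h=0).$$

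Here the component $N_j$ contains only nonlinear monomials $a^l\bar a^{l'}$ for which $l-l'-\mathbf e_j$ is a resonance. Uniqueness implies that $\Phi$ commutes with $R$. Thus $R$ reverses $N$, which means that the coefficients of $N_j$ are imaginary.

If there is no nonzero resonance of order at most four, then

$$N_j=ia_j(\tau_{j1}I_1+\tau_{j2}I_2)+O(|a|^4),$$

where the real matrix $\tau$ depends continuously on the design. Using the matrix for $h=0$, define the *twist coefficients*

$$\chi_l=\frac{\tau_{2l}}{\omega_2}-\frac{\tau_{1l}}{\omega_1},\qquad l=1,2.$$

Their signs do not depend on the scaling of the eigencoordinates.

Let $\lambda_j=h^{-1}\partial\theta_j/\partial w$, or $\partial\omega_j/\partial w$ if $h=0$. By (4), $\lambda_j>0$. Let $\langle\cdot\rangle$ denote the part of a polynomial that is invariant under the linearized dynamics.

**Lemma 2.** *Adding $ty^m/m$ to $W$, with $m\ge3$, leaves the terms of $\Phi$ and $N$ of degree below $m-1$ unchanged. In degree $m-1$ it changes $N_j$ by*

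$$\frac{it\lambda_j}{m}\,\frac{\partial\langle y_{\rm lin}^m\rangle}{\partial\bar a_j}.$$

*Proof.* Let $h>0$. To lowest order, (2) shows that $F_h$ changes by

$$t\big(v\,y_{\rm lin}^{m-1}+v'\,(y_{\rm lin}\circ e^{i\theta})^{m-1}\big),$$

where the constant vectors $v,v'$ do not depend on $m$. The resonant part of the $j$th component is

$$t(v_j+e^{i\theta_j}v_j')\,m^{-1}\,\partial\langle y_{\rm lin}^m\rangle/\partial\bar a_j.$$

The same calculation with $m=2$, to first order in $t$, gives $v_j+e^{i\theta_j}v'_j=\partial e^{i\theta_j}/\partial w=ih\lambda_je^{i\theta_j}$. This proves the formula. For $h=0$, the lowest-order change of $X$ is $tv\,y_{\rm lin}^{m-1}$, and the argument is the same. ∎

In particular, adding $ty^4/4$ changes $\tau$ by

$$3t\begin{pmatrix}\lambda_1&2\lambda_1\\2\lambda_2&\lambda_2\end{pmatrix}.\tag{6}$$

*Remark.* Both signs of $\chi_1\chi_2$ occur for every plant. By (4) and (6), for large $|t|$ the product is negative if $(\omega_2^2-\Omega^2)/(\Omega^2-\omega_1^2)$ lies in $(\frac12,2)$, and positive if this ratio exceeds $2$.

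## IV. Long-Time Stability of the Discrete Controlled System

**Theorem 3.** *A design with $\omega_2/\omega_1\notin\mathbb Z$ and $\chi_1\chi_2>0$ is long-time stable. For such a design, so is every family $F_h$ that is analytic in $(x,h)$ near $(0,0)$ and satisfies (5).*

*Proof.* We construct a thin shell around the origin that takes exponentially long to cross. All constants are independent of small $h$.

*Step 1: the modified field.* We use the following result of backward error analysis [7], [8, §IX.7]. For an analytic family $F_h=\mathrm{id}+hX+O(h^2)$, a suitable truncation $Y_h$ of the formal series $h^{-1}\log F_h$ equals $X+O(h)$ on a fixed complex ball. The time-$h$ map of $Y_h$ differs from $F_h$ by at most $Che^{-\kappa_0/h}$ near the origin, with $\kappa_0>0$.

By (5), every term of the series vanishes at $0$ and is reversed by $R$. So $Y_h$ has imaginary eigenvalues and a cubic normal form whose coefficients are $O(h)$-close to those of $X$. We keep the notation $\omega_j,\tau,\chi$ for them and work in these coordinates.

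*Step 2: the nonlinear modes.* There is an analytic map

$$\Xi_1(a_1)=(a_1,0)+O(|a_1|^4),$$

commuting with conjugation, that carries solutions of an equation $\dot a_1=i\varpi(|a_1|^2)a_1$, with $\varpi$ real, to solutions of $Y_h$. This is the reversible Lyapunov center theorem [12]. We recall why it is uniform in $h$.

The invariance equation is

$$\varpi\,(a_1\partial_{a_1}-\bar a_1\partial_{\bar a_1})\Xi_1=-iY_h(\Xi_1),$$

and it has real Taylor coefficients. In component $j$, the divisor of $a_1^l\bar a_1^{l'}$ is $(l-l')\omega_1-\omega_j$. It vanishes only when $j=1$ and $l-l'=1$. Fix that part of $\Xi_1$ to be $a_1$, and use the corresponding equations to determine $\varpi$. Since $\omega_2/\omega_1\notin\mathbb Z$, the other divisors have modulus at least $(1+|l-l'|)/C$. After a fixed rescaling that makes the nonlinearity small, the equation is a contraction in the space of absolutely summable coefficients, with weight $1+|l-l'|$ on those of $\Xi_1$.

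Construct $\Xi_2$ in the same way, and change variables by $(a_1,a_2)\mapsto\Xi_1(a_1)+\Xi_2(a_2)$. The cubic normal form is unchanged. Both coordinate planes are now invariant, and on them the flow preserves $|a_1|$ and $|a_2|$.

*Step 3: coordinates on a shell.* Put $a_j=\ell\xi_je^{i\varphi_j}$, with $\ell$ small and $\xi_j$ of either sign. By Step 2 the equations are analytic even at $\xi_j=0$, and

$$\dot\varphi_j=\omega_j+\ell^2\sum_l\tau_{jl}\xi_l^2+O(\ell^3),\qquad\dot\xi=O(\ell^3).$$

Moreover, $\dot\xi=0$ when $\xi_1\xi_2=0$. After changing the sign of $\varphi_2$ if necessary,

$$d\varphi_2/d\varphi_1=\nu_0+\ell^2Q(\xi)+O(\ell^3),\qquad Q=Q_1\xi_1^2+Q_2\xi_2^2,$$

with $Q_1,Q_2>0$. This is where $\chi_1\chi_2>0$ is used.

Choose $Q_0\in[1,2]$ so that $\nu=\ell^{-2}(1,\nu_0+\ell^2Q_0)$ satisfies

$$|l\cdot\nu|\ge\frac1{20|l|^2}\qquad(0\ne l\in\mathbb Z^2).$$

This is possible because the excluded values of $Q_0$ have measure at most $\frac3{10}\sum j^{-2}<1$. Define $J$ and $\vartheta$ by

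$$\xi=\sqrt{Q_0+J}\,\big(Q_1^{-1/2}\cos\vartheta,\ Q_2^{-1/2}\sin\vartheta\big).$$

With $\ell^2\varphi_1$ as time, the equations become

$$\varphi'=\nu+(J+g_0)\mathbf e_2,\qquad J'=g_1,\qquad\vartheta'=g_2.\tag{7}$$

Here $g_0$ is even in $\varphi$, while $g_1,g_2$ are odd in $\varphi$ and vanish when $\sin2\vartheta=0$. All three are bounded by some $\delta_0=O(\ell)$ for complex $|J|<\frac12$ and $|\operatorname{Im}\vartheta|,|\operatorname{Im}\varphi_j|<1$.

*Step 4: iteration.* Put $\delta_{m+1}=\delta_m^{5/4}$. Suppose that (7) holds with the stated parities and zeros, and with $|g_j|\le\delta_m$ on

$$|J|<\delta_m^{1/3},\qquad|\operatorname{Im}\vartheta|,\ |\operatorname{Im}\varphi_j|<\tfrac12+2^{-m-1}.$$

Let $\hat g_0$ be the average of $g_0$ over $\varphi$. The odd functions $g_1,g_2$ have zero average. We can therefore find functions $G_j$ of zero average with

$$\nu\cdot\partial_\varphi G_1=g_1,\qquad\nu\cdot\partial_\varphi G_2=g_2,\qquad\nu\cdot\partial_\varphi G_0=g_0-\hat g_0+G_1.$$

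Fourier expansion gives $|G_j|\le C^{m+1}\delta_m$ on strips narrowed by a fixed small fraction of $2^{-m}$. Set

$$J_+=J+\hat g_0-G_1,\qquad\vartheta_+=\vartheta-G_2,\qquad\varphi_+=\varphi-G_0\mathbf e_2.$$

The new equations have the form (7), with $g_0,g_1,g_2$ replaced by

$$-\mathcal NG_0,\qquad\mathcal N(\hat g_0-G_1),\qquad-\mathcal NG_2,$$

where $\mathcal N=(J+g_0)\partial_{\varphi_2}+g_1\partial_J+g_2\partial_\vartheta$.

By Cauchy's estimates, after enlarging $C$, these functions are bounded by $C^{m+1}\delta_m^{4/3}$. For small $\ell$ this is at most $\delta_{m+1}$ for every $m$. The change of variables displaces points by much less than $\delta_m^{1/3}$ and $2^{-m}$, and it is $C^{m+1}\delta_m^{1/3}$-close to the identity in $C^2$. Its inverse is therefore defined on the next domain.

The parities persist because $G_0$ is odd and $G_1,G_2$ are even. Where $\sin2\vartheta=0$, we have $G_1=G_2=0$. There $\vartheta_+=\vartheta$, the new $g_1,g_2$ vanish, and $J_+$ is independent of $\varphi$. This completes the induction.

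*Step 5: confinement.* Fix a sufficiently small $\ell$. Let $J_m$ be the $m$th coordinate $J$, regarded as a function of the original $(J,\vartheta,\varphi)$. The composed changes of variables are uniformly $C^2$-close to the identity. Thus the level sets of $J_m$ are graphs over $(\vartheta,\varphi)$.

Since $\partial_\varphi J_m$ vanishes where $\sin2\vartheta=0$, the $C^2$ bound gives $|\partial_\varphi J_m|\le C|\xi_1\xi_2|$. Restricted to $0\le\vartheta\le\pi/2$, the function $J_m$ therefore descends to a shell around the origin in $\mathbb R^4$. Its Cartesian gradient is bounded independently of $m$ and $h$.

Truncate $J_m$ at the values $\pm\frac12\delta_m^{1/3}$, and extend it by these constants outside and inside the shell. The result is uniformly Lipschitz. It equals $-\frac12\delta_m^{1/3}$ for $|x|\le\ell/C_1$ and $\frac12\delta_m^{1/3}$ for $|x|\ge C_1\ell$, with $C_1$ independent of $\ell$. By Steps 1 and 4, one step of $F_h$ changes it by at most

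$$Ch(\delta_m+e^{-\kappa_0/h}).$$

Take the least $m$ with $\delta_m\le e^{-\kappa_0/h}$. For small $h$,

$$\delta_m^{1/3}=\delta_{m-1}^{5/12}\ge e^{-5\kappa_0/(12h)}.$$

Crossing the shell thus takes time at least $C^{-1}e^{7\kappa_0/(12h)}$. Since $\ell$ can be arbitrarily small, the theorem follows. ∎

## V. The Matching Defect at Resonance

We first express the extra force as a one-form on the state space. With $y_j=y(q_j)$, define

$$\Lambda=\mu\frac{\partial L^d}{\partial\phi_0}d\phi_0+\Big(\zeta+\frac h2f\Big)dy_0,\qquad\Theta_h=h^{-3}(\zeta\,de_1+hf\,de_2),$$

where

$$e_1=\beta(\bar\phi)\Delta\phi-\Delta B,\qquad e_2=\bar B-B(\bar\phi).$$

Both forms extend analytically to $h=0$. There $\Lambda=\mu M\dot\phi\,d\phi+\dot z\,dz$, and

$$\Theta_0=-\tfrac1{24}\dot z\,d(\beta''\dot\phi^3)+\tfrac18W'(y)\,d(\beta'\dot\phi^2).$$

**Lemma 4.** *The closed loop satisfies*

$$F_h^*\Lambda-\Lambda=h\,d\tilde L-(c+\mu)h^3\Theta_h.\tag{8}$$

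*Moreover, on a fixed neighborhood of the origin there is a function $H_h=H+O(h)$ such that*

$$H_h\circ F_h-H_h=h^3\mathcal W+O(h^4),\qquad\mathcal W=-(c+\mu)\Theta_0(X).\tag{9}$$

*Proof.* Let $d_\phi$ denote the differential in $\phi_0,\phi_1$ alone. Equations (2) give

$$F_h^*\Lambda-\Lambda=-\mu\,d_\phi L^d+\zeta\,d\Delta y-hf\,d\bar y.$$

Direct differentiation gives

$$h\,d\tilde L=-\mu\,d_\phi L^d+\zeta\,d\big(\Delta s+(c+\mu)\beta(\bar\phi)\Delta\phi\big)-hf\,d\big(y(\bar q)\big).$$

Subtraction proves (8).

Now evaluate (8) on the formal field $Y=h^{-1}\log F_h$, which commutes with $F_h$. On functions, $F_h^*=e^{hY}$. Hence the series

$$\Lambda(Y)-\frac{hY}{e^{hY}-1}\tilde L$$

has increment $-(c+\mu)h^3\Theta_h(Y)$. Its constant term is $\Lambda(X)-\tilde L=H$. Truncation after order $h^3$ gives (9). ∎

If $\beta$ is constant, then $\Theta_h=0$ and the loop is variational. For the rest of this section, assume that $\beta$ is nonconstant:

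$$B(\phi)=\beta_0\phi+b\phi^d+\cdots,\qquad b\ne0,\quad d\ge2.$$

The coefficients of $\Theta_h$ are then $O(|x|^d)$.

Suppose that the resonance lattice is $\mathbb Zk$, where $k_1k_2\ne0$ and $K=|k_1|+|k_2|>d+4$. If $k_j<0$, interchange $a_j$ and $\bar a_j$. This changes the signs of $k_j$, $\theta_j$, $\omega_j$, $\lambda_j$, and row $j$ of $\tau$. It leaves $k^T\tau$ and

$$\lambda k:=(\lambda_1k_1,\lambda_2k_2)^T$$

unchanged. We call this choice of signs the *orientation*, and in normal form calculations we take $k_1,k_2>0$.

In normal coordinates, let $\Gamma$ generate the rotations $(e^{ik_2t}a_1,e^{-ik_1t}a_2)$. It commutes with the normal form. Write $[G]$ for the coefficient of $a^k=a_1^{k_1}a_2^{k_2}$ in a function $G$, and define the *matching defect*

$$D=[\Theta_h(\Gamma)].$$

Since $\Theta_h(\Gamma)$ begins in degree $d+1$, the number $D$ involves the Taylor coefficients of $W$ only up to degree $K-d+1<K$.

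**Lemma 5.** *Fix $h\ge0$ and an orientation. For parameters $(\omega_1,\Omega,\omega_2)$ without nonzero resonances of order at most $d+1$, there is a polynomial $P(k_1,k_2)$ of degree at most $d+1$, depending continuously on these parameters alone, with the following properties.*

*(a) If the lattice is $\mathbb Zk$ as above, adding $ty^m/m$ to $W$, with $m=K-d+1$, changes $D$ by*

$$t\,\frac{(K-d)!}{k_1!\,k_2!}\,P(k).$$

*(b) Let $P_*$ be the part of $P$ of degree $d+1$. For $(\omega_1,\omega_2)$ in an open dense set, and for each real vector $k$ with positive entries, $P_*(k)\ne0$ for all but finitely many $\Omega$.*

*Proof.* To compute $D$, treat $a$ and $\bar a$ as independent variables and set $\bar a=0$. There are then no nonlinear resonant terms below degree $K-1$. So the change of $\Phi$ in degree $K-d$ is the response of the linearized loop to an extra input $t(a_1+a_2)^{K-d}$ added to $f$.

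By (3), a unit input $e^{in\xi}$ has response

$$\delta f=\frac{\omega^2(\omega^2-\Omega^2)}{\Pi(\omega)},\qquad\delta z=\frac{\omega^2-\Omega^2}{\Pi(\omega)},\qquad\delta\phi=\frac{\beta_0}{M(0)}\frac{\omega^2}{\Pi(\omega)},\tag{10}$$

where $\omega=\frac2h\tan\frac\xi2$. Velocities are obtained by multiplying by $i\omega$. At $\xi=\pi$ one takes limits, and for $h=0$ the number $\omega$ is the input frequency itself.

Only the input monomials $a^{k-l}$ with $l_1,l_2\ge0$ and $l_1+l_2=d$ matter. Such a monomial has frequency $\xi=-l\cdot\theta$ (or $-l\cdot\omega$ if $h=0$), which does not depend on $k$. Its binomial coefficient is

$$\frac{(K-d)!}{k_1!\,k_2!}\,(k_1)_{l_1}(k_2)_{l_2},$$

where $(k_j)_{l_j}$ is the falling factorial.

The change of $D$ is found by inserting this response in one factor of the degree $d+1$ part of $\Theta_h(\Gamma)$, and linear modes in the other $d$ factors. The operator $\Gamma$ contributes a linear form in $k$. On $a^{k-l}$ this form is $-i(k_2l_1-k_1l_2)$. Terms with two responses have degree greater than $K$. This defines $P$ and proves (a).

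For (b), fix $\omega_1,\omega_2$, so that $P_*(k)$ is rational in $\Omega^2$. The $j$th linear mode has components

$$f=w,\qquad z=\frac w{\omega_j^2},\qquad\phi=\phi^{(j)}:=\frac{\beta_0w}{M(0)(\omega_j^2-\Omega^2)}.$$

Among these components and the responses (10), only $\phi^{(1)}$ has a pole at $\Omega^2=\omega_1^2$. A pole of order $d$ in $P_*$ can therefore arise only when the response enters $\zeta$ or $f$, and the first mode fills all $d$ factors of $e_1$ or $e_2$.

Put $u=\theta_1/2$. The coefficients of $a_1^d$ in $e_1$ and $e_2$ are

$$2ib(\phi^{(1)})^d\Big(d\tan u-\frac{\sin du}{\cos^du}\Big),\qquad b(\phi^{(1)})^d\Big(\frac{\cos du}{\cos^du}-1\Big).$$

At frequency $-d\theta_1$, formula (10) gives $\delta\zeta=-\frac{ih}2\cot(du)\,\delta f$. The contribution to $P_*$ is thus

$$i\,d\,b\,k_1^dk_2\,(\phi^{(1)})^d\,\delta f\cdot\frac1{h^2}\Big(\frac{d\tan u}{\tan du}-1\Big).$$

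At $\Omega^2=\omega_1^2$ we have $\delta f=\omega^2/(\omega^2-\omega_2^2)\ne0$. For $h>0$, the last factor vanishes for only finitely many $\omega_1$. For $h=0$, it is replaced by its limit $-(d^2-1)\omega_1^2/12$. Outside these exceptions, $P_*(k)$ has a pole and so is not identically zero. ∎

Next suppose that $K$ is odd and that the entries of $k^T\tau$ have opposite signs. Set

$$p=K/2,\qquad r=I_1+I_2,\qquad\eta=k\cdot\varphi.$$

Normalize through degree $2K-1$. Up to powers of $I$, the monomials of $N_j$ are then $a_j$, $a_ja^k$, $\bar a^k/\bar a_j$, and $\bar a^{2k}/\bar a_j$. Where $I_1$ and $I_2$ are comparable, the truncated field has the form

$$\begin{aligned}\dot I&=I^{k/2}A(I)\sin\eta+I^kA^{(2)}\sin2\eta,\\ \dot\eta&=g(I)+I^{k/2}\Big(\sum_j\frac{k_jA_j(I)}{2I_j}+E(I)\Big)\cos\eta+O(r^{2p-1}).\end{aligned}\tag{11}$$

Here $A,E,g$ are polynomial, $A^{(2)}$ is a constant vector, and $g=k^T\tau I+O(r^2)$. The linear rotation fixes $I$ and $\eta$. The omitted terms contribute $O(r^{2p+1/2})$ to the change of $I$ and $O(r^{2p-1/2})$ to that of $\eta$.

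Let $\iota$ be the positive vector with $k^T\tau\iota=0$ and $\iota_1+\iota_2=1$. The functions $(r,g)$ are local coordinates in the $I$-plane, and the curve $g=0$ has the form $I=r\iota+O(r^2)$. Let $T(r)$ be the value of $\nabla g\cdot A$ on this curve.

**Lemma 6.** *Let $\beta$ be nonconstant. Take either $h>0$ and any design, or $h=0$ and a design with $\omega_2/\omega_1\notin\mathbb Z$ and $\chi_1\chi_2<0$. Every neighborhood of this design contains one whose lattice is $\mathbb Zk$, with $k_1k_2\ne0$ and $K$ odd and arbitrarily large, such that:*

*(a) the entries of $k^T\tau$ have opposite signs, and $k^T\tau(\lambda k)\ne0$;*

*(b) $D\ne0$;*

*(c) $T(r)=O(r^{p+1/2})$.*

*Within the same neighborhood, $k^T\tau A^{(2)}$ can then be given any value while preserving (a)–(c) and all terms of $N$ of degree below $2K-1$.*

*Proof.* We may assume that the neighborhood is defined by a $C^j$ norm. Finitely many Taylor coefficients of $W$ of degree greater than $j$ can be changed at will, with the lower ones fixed, by adding a polynomial of arbitrarily small $C^j$ norm. To see this, multiply the desired correction by a cutoff with shrinking support, approximate the result by a polynomial in a sufficiently high norm, and correct its finite jet. For large $K$, we may therefore freely prescribe the coefficients of degrees $K-d+1,\dots,2K$.

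First perturb $(\omega_1,\Omega,\omega_2)$ to remove nonzero resonances of order at most $\max(4,d+1)$, and to place $(\omega_1,\omega_2)$ in the set of Lemma 5(b).

Let $h>0$. Adjust $\Omega$ so that $P_*\not\equiv0$ for every orientation. Use (6) to make $\det\tau\ne0$ and $\tau_{11}\ne0$. The real vectors $k$ for which $k^T\tau$ has entries of opposite signs form a nonempty open cone. Choose a direction in it on which $k_1k_2$, $k^T\tau(\lambda k)$, and the appropriately oriented $P_*$ are all nonzero.

Approximate this direction by large primitive vectors $k$ of odd order, for example with $|k_1|$ a power of two and $k_2$ odd. One of the lines $k\cdot\theta\in2\pi\mathbb Z$ passes within $O(1/K)$ of the current $\theta$. All but countably many of its points have lattice $\mathbb Zk$, and we move to a nearby such point. By continuity, (a) holds and $P\ne0$ at the oriented $k$ when $K$ is large.

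Let $h=0$. Take the direction $(\omega_2,-\omega_1)$ and adjust $\Omega$ so that the oriented $P_*$ is nonzero on it. Approximate the direction by $k$ as before, and move $\omega_2$ to obtain $k\cdot\omega=0$. Then $k^T\tau$ is a nonzero multiple of $(\chi_1,\chi_2)$. The two terms of $\chi_1\lambda_1k_1+\chi_2\lambda_2k_2$ have the same sign. Again (a) holds and $P\ne0$ at the oriented $k$.

In both cases, Lemma 5(a) now gives (b). The remaining changes have degree at least $K$ and do not affect $D$ or $\tau$.

For $m=K+2j$ with $0\le j\le(K-1)/2$,

$$\langle y_{\rm lin}^m\rangle=(a^k+\bar a^k)\pi_j(I),$$

where $\pi_j$ is homogeneous of degree $j$ with positive coefficients. By Lemma 2, adding $ty^m/m$ changes $A$ by $\frac{2t}m\pi_j\,\lambda k+O(r^{j+1})$ and changes $g$ by $O(r^{j+3})$. Thus it changes $T$ by

$$\frac{2t}m\,\pi_j(\iota)\,k^T\tau(\lambda k)\,r^j+O(r^{j+1}).$$

By (a), we can cancel these coefficients of $T$ in succession. This proves (c).

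Finally, adding $ty^{2K}$ changes $A^{(2)}$ by a nonzero multiple of $t\,\lambda k$. It leaves $A$ unchanged and changes $g$ only in degree $K-1$. Hence (c) persists. ∎

## VI. Instability of the Discrete Controlled System

**Theorem 7.** *Let $\beta$ be nonconstant. Among designs with $\omega_2/\omega_1\notin\mathbb Z$ and $\chi_1\chi_2<0$, those with the following property are dense. There is a neighborhood $U$ of the origin such that, for every neighborhood $U'$, there are $h_0,C>0$ for which each map $F_h$ with $0<h<h_0$ has an orbit that starts in $U'$ and leaves $U$ at a time $nh\le Ch^{-2}$.*

*Proof.* Apply Lemma 6 with $h=0$. We find a tube around the resonant curve in which the energy grows, and then an orbit that stays in the tube.

*Step 1: the tube.* In normal coordinates, $H=H_1I_1+H_2I_2+O(|a|^3)$ with $H_j>0$. The identity $[XH]=0$ gives

$$H_1A_1(0)+H_2A_2(0)=0.$$

On the other hand, $T(0)=0$ makes $A(0)$ a multiple of the positive vector $\iota$. Hence $A(0)=0$.

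Put $v=g/r^p$. We have $\nabla g\cdot A=T(r)+g\,(\mathrm{const}+O(r))$. For bounded $v$, equations (11) and Lemma 6(c) give $\dot r=r^{p+1}(\mathrm{const}\cdot\sin\eta+o(1))$ and

$$\dot\eta=r^p\big(v+E_1\cos\eta+o(1)\big),\qquad\dot v=r^p\big(E_2v\sin\eta+E_3\sin2\eta+o(1)\big)$$

as $r\to0$. The constants $E_1,E_2$ depend only on terms of $N$ of degree at most $K+1$, and $E_3=\iota^k\,k^T\tau A^{(2)}$.

By Lemma 6, we can arrange $2E_3<E_1E_2$. The limiting planar field then has saddles at both points $(\eta,v)=(\pm\pi/2,0)$, since its Jacobian determinant there is $2E_3-E_1E_2$.

Around either saddle, take a small parallelogram $\mathcal P$ with sides parallel to the eigenvectors. The planar field points strictly outward on two opposite sides and strictly inward on the other two. For small $r_0$, the same is true of $X$ on the sides of the tube

$$\{(\eta,v)\in\mathcal P,\ 0<r\le r_0\}.$$

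*Step 2: the energy gain.* The function $\mathcal W$ in (9) is odd under $R$ and is $O(|a|^3)$. The only odd resonant polynomials of degree at most $K$ are multiples of $\operatorname{Im}a^k$. Removing nonresonant terms degree by degree gives an even polynomial $S=O(|a|^3)$ with

$$\mathcal W-XS=D'\,I^{k/2}\sin\eta+O(r^{p+1/2}).$$

On $\bar a=0$, the field $X$ equals $(\omega_1/k_2)\Gamma+O(|a|^{K-1})$. Therefore $[XS]=0$ and

$$D'=2i[\mathcal W]=-2i(c+\mu)\frac{\omega_1}{k_2}D\ne0.$$

Choose the saddle at which $D'\sin\eta>0$. For small $\mathcal P$ and $r_0$, the function $\mathcal W-XS$ is positive throughout the tube.

Put $\hat H=H_h-h^2S=H+O(h)$. By (9), on any fixed part $r_2\le r\le r_0$ of the tube with $r_2>0$,

$$\hat H\circ F_h-\hat H\ge h^3/C\tag{12}$$

for small $h$.

*Step 3: an orbit that stays in the tube.* Set $U=\{r<r_0\}$. Choose $r_1<r_0$ with $\{r=r_1\}\subset U'$, and take $r_2$ much smaller than $r_1$. Since $H$ is comparable to $r$, inequality (12) prevents an orbit starting at $r=r_1$ from reaching $r\le r_2$ while it remains in the tube. It also forces the orbit to leave the tube within $O(h^{-3})$ steps.

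For small $h$, relation (5) shows that $F_h$ moves points near the sides of this compact part of the tube in the same directions as $X$. Thus an orbit can leave only through $r=r_0$ or through one of the two outward sides.

Take a path of initial points at $r=r_1$ joining the two outward sides. Suppose that none of their orbits reaches $r\ge r_0$ by the time it leaves the tube. Label each initial point by its exit side.

This label is locally constant. A nearby orbit exits no later than the given one. It can exit earlier only at a step when the given orbit lies exactly on an outward side, and then the given orbit exits through that same side at its next step.

The endpoints of the path have different labels, which contradicts connectedness. Hence some orbit leaves $U$ within $O(h^{-3})$ steps, that is, in time $O(h^{-2})$. ∎

*Remarks.* The order $h^{-2}$ is the shortest possible, because (9) bounds the change of $H_h$ per step by $O(h^3)$ for every design. The assumption on $\beta$ is needed, because the loop is a variational integrator when $\beta$ is constant.

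The hypotheses of Theorem 3 are open conditions. Combining that theorem with Theorem 7 gives the following criterion.

**Corollary 8.** *Let $\beta$ be nonconstant, $\omega_2/\omega_1\notin\mathbb Z$, and $\chi_1\chi_2\ne0$. The design has a neighborhood consisting of long-time stable designs if and only if $\chi_1\chi_2>0$.*

At a fixed step, no condition on the twist ensures stability for all time.

**Theorem 9.** *Let $\beta$ be nonconstant and fix $h>0$. For a dense set of designs, the origin is a Lyapunov unstable fixed point of $F_h$. More precisely, for each of these designs there are an integer $K$ and an open set accumulating at the origin whose points $x$ leave a fixed neighborhood within $O(|x|^{2-K})$ steps.*

*Proof.* Apply Lemma 6 with this $h$. We first show that $A(0)\ne0$. Evaluating (8) on $\Gamma$ gives the formal identity

$$\Lambda(\Gamma)\circ F_h-\Lambda(\Gamma)=h\,\Gamma\tilde L-(c+\mu)h^3\Theta_h(\Gamma).$$

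Since $\Gamma a^k=0$, the coefficient of $a^k$ on the right is $-(c+\mu)h^3D\ne0$.

If $A(0)$ were zero, the normal form on $\bar a=0$ would be $(e^{i\theta}a,0)+O(|a|^K)$. Since $\Lambda(\Gamma)=O(|a|^2)$ and $e^{ik\cdot\theta}=1$, the coefficient of $a^k$ on the left would vanish. Hence $A(0)\ne0$.

Because $T(0)=0$, we can write $\iota^{k/2}A(0)=\pm A_*\iota$ with $A_*>0$. With the same choice of sign, put

$$\eta=\pm\pi/2+u,\qquad v=g/r^{p-1}.$$

For bounded $v$ we have $I=r\iota+O(r^2)$, and Lemma 6(c) gives $\dot g=O(r^{2p-1})$. By (11), the increments over one step are

$$\begin{aligned}\Delta r&=hr^p\big(A_*\cos u+o(1)\big),\\ \Delta u&=hr^{p-1}\big(v-pA_*\sin u+o(1)\big),\\ \Delta v&=hr^{p-1}\big(-(p-1)A_*v\cos u+o(1)\big),\end{aligned}$$

uniformly as $r\to0$.

Consider the box $|u|\le\pi/6$, $|v|\le pA_*/4$. Near each side, the corresponding increment points strictly inward. The increments also tend to zero with $r$. Hence an orbit that starts in the box remains in it as long as $r\le r_0$, for a sufficiently small $r_0$.

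In the box, $\Delta r\ge\frac12hA_*r^p$. The orbit therefore reaches $r_0$ within $O(r^{1-p})=O(|x|^{2-K})$ steps. ∎

## VII. The Cart-Pendulum and Digital Control

For the pendulum on a cart on an incline of angle $\psi$, with $|\psi|<\pi/2$ and $\phi$ measured from the upright position,

$$\alpha=ml^2,\qquad\beta=ml\cos(\phi-\psi),\qquad V_1=mgl(\cos\phi-1).$$

Here $g$ denotes gravity. The simulations in [1], [3] use a weak quadratic shaping potential.

**Theorem 10.** *For the cart-pendulum, fix $\sigma,\rho$ as in (1) and let $V_\varepsilon=-\frac12\varepsilon y^2$. For all sufficiently small $\varepsilon>0$, both $\chi_1$ and $\chi_2$ are positive. These designs are long-time stable, except possibly along the sequence of values of $\varepsilon$ for which $\omega_2/\omega_1$ is an integer.*

*Proof.* Here $w=\mu\varepsilon$. In the coordinates $\xi=\int_0^\phi\sqrt M$ and $Z=z/\sqrt\mu$, the Lagrangian $\tilde L/\mu$ has Euclidean kinetic energy and potential

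$$\mathcal V=\tfrac12wZ^2-V_1+\mathsf aB+\tfrac12w\mu B^2,\qquad\mathsf a=w\sqrt\mu\,Z.$$

Let subscripts on $\mathcal V$ denote derivatives at $0$ along the unit eigenvectors of its Hessian. Solving for the quadratic response and collecting resonant cubic terms gives the classical formulas $\tau_{jl}=S_{jl}/(2\omega_j)$, up to positive rescaling of the $I_l$, where

$$S_{jj}=\tfrac12\mathcal V_{jjjj}-\sum_{n=1}^2\mathcal V_{jjn}^2\Big(\frac1{\omega_n^2}+\frac1{2(\omega_n^2-4\omega_j^2)}\Big),$$

$$S_{12}=S_{21}=\mathcal V_{1122}-\sum_{n=1}^2\Big(\frac{\mathcal V_{11n}\mathcal V_{22n}}{\omega_n^2}+\sum_\pm\frac{\mathcal V_{12n}^2}{\omega_n^2-(\omega_1\pm\omega_2)^2}\Big).$$

As $w\to0$, we have $\omega_1^2=w+O(w^2)$ and $\omega_2\to\Omega$. For frozen $\mathsf a$, let $\xi_*(\mathsf a)$ be the minimum of $-V_1+\mathsf aB$, and let $\Omega(\mathsf a)$ be the frequency of small oscillations about it.

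On functions of $(\xi,\mathsf a)$, the first eigenvector acts as $w\sqrt\mu\,(\partial_{\mathsf a}+\xi_*'(0)\partial_\xi)+O(w^2)$, and the second as $\partial_\xi+O(w)$. Each index $1$ in a third or fourth derivative thus contributes a factor $O(w)$. It follows that $S_{11}=O(w^4)$ and

$$\frac{S_{12}}{w^2\mu}\longrightarrow(\Omega^2)''-\frac{((\Omega^2)')^2}{2\Omega^2}=2\Omega\Omega''\quad\text{at }\mathsf a=0.$$

Also, $S_{22}$ tends to the corresponding coefficient $S^0$ of the oscillator with Lagrangian $\frac12M\dot\phi^2+V_1$. Therefore

$$\chi_1=w^2\mu\,\frac{\Omega''}{\Omega}+o(w^2),\qquad\chi_2=\frac{S^0}{2\Omega^2}+o(1).$$

It remains to check the two signs. At the frozen minimum, put $t=\tan(\phi-\psi)$. Then

$$\mathsf a=-g(\sin\psi+t\cos\psi),\qquad\Omega(\mathsf a)=\mathrm{const}\cdot(1+t^2)^{3/4}(cm-1-t^2)^{-1/2},$$

with a positive constant. Both factors are positive even functions of $t$ with positive second derivatives. Hence their product has positive second derivative, and $\Omega''>0$.

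For the oscillator, the period at small amplitude $A$, relative to the linear period, is

$$1+A^2\Big(\frac1{16}+\frac{(\sqrt M)''}{4\sqrt M}\Big|_{\phi=0}\Big)+O(A^4).$$

Since $M=ml^2\big(cm\cos^2(\phi-\psi)-1\big)$ and $cm\cos^2\psi>1$,

$$\frac{(\sqrt M)''}{\sqrt M}\Big|_{\phi=0}=-1-\frac{cm-1}{(cm\cos^2\psi-1)^2}<-1.$$

The frequency therefore increases with the amplitude, so $S^0>0$. Theorem 3 completes the proof. ∎

Theorem 3 also applies to the continuous plant under sample-and-hold control. Let $u(q,\dot q)$ be the continuous-time feedback, which is even in $\dot q$. On $[nh,(n+1)h]$, hold the force at

$$u_n=u\big(\tfrac12(x_n+x_{n+1})\big),$$

where $x_{n+1}$ is the state that the plant reaches from $x_n$ under this force. For small $h$, the implicit function theorem determines $u_n$ as an analytic function of $(x_n,h)$.

The plant with constant force is reversible, so the sampled map satisfies (5). Thus this digital loop is long-time stable whenever $\omega_2/\omega_1\notin\mathbb Z$ and $\chi_1\chi_2>0$. This statement assumes full state measurement and exact prediction. It does not cover the approximate, position-only predictor of [1].

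## VIII. Conclusions

For analytic systems with two degrees of freedom and nonconstant coupling, robust long-time stability of the undamped scheme of [1] is decided by the sign of $\chi_1\chi_2$, apart from integer frequency ratios and vanishing twist. Definiteness of the controlled energy is not sufficient. The cart-pendulum with sufficiently weak quadratic shaping has the favorable sign, which gives a mechanism for the bounded motions reported in [1].

The unstable designs constructed here are resonant. We have proved that they are dense, but not that they are generic, and we have not estimated the size of the neighborhoods from which their orbits escape. The shell argument is specific to two degrees of freedom.

## References

[1] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and potential shaping for stabilization of discrete mechanical systems, *Proc. IEEE CDC*, 2006; arXiv:math/0602590.

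[2] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and stabilization of the discrete cart-pendulum system, *Proc. IEEE CDC*, 2005.

[3] A. M. Bloch, M. Leok, J. E. Marsden, and D. V. Zenkov, Controlled Lagrangians and stabilization of discrete mechanical systems I, arXiv:0704.3875.

[4] A. M. Bloch, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems I, *IEEE Trans. Automat. Control* 45 (2000).

[5] A. M. Bloch, D. E. Chang, N. E. Leonard, and J. E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems II, *IEEE Trans. Automat. Control* 46 (2001).

[6] P. Kotyczka and T. Thoma, Symplectic discrete-time energy-based control for nonlinear mechanical systems, arXiv:2104.14153.

[7] G. Benettin and A. Giorgilli, On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms, *J. Stat. Phys.* 74 (1994).

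[8] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[9] M. V. Matveev, Lyapunov stability of equilibrium states of reversible systems, *Math. Notes* 57 (1995), 63–72.

[10] J. Moser, *Stable and Random Motions in Dynamical Systems*, Princeton University Press, 1973.

[11] M. B. Sevryuk, *Reversible Systems*, Lecture Notes in Math. 1211, Springer, 1986.

[12] R. L. Devaney, Reversible diffeomorphisms and flows, *Trans. Amer. Math. Soc.* 218 (1976), 89–113.

[13] K. Modin and O. Verdier, What makes nonholonomic integrators work?, arXiv:1707.04514.

[14] E. Faou, E. Hairer, and T.-L. Pham, Energy conservation with non-symplectic methods: examples and counter-examples, *BIT* 44 (2004).

[15] R. I. McLachlan and M. Perlmutter, Energy drift in reversible time integration, *J. Phys. A* 37 (2004).

[16] R. Douady, Stabilité ou instabilité des points fixes elliptiques, *Ann. Sci. École Norm. Sup.* 21 (1988).

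[17] B. Fayad, Lyapunov unstable elliptic equilibria, arXiv:1809.09059.

[18] B. Fayad, J. Paradela, M. Saprykina, and T. M.-Seara, On the density of Lyapunov unstable elliptic equilibria, arXiv:2609.03722.

[19] S. Gonchenko, J. Lamb, I. Rios, and D. Turaev, Attractors and repellers near generic elliptic points of reversible maps, arXiv:1212.1931.
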